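# Meet in the Middle: A Short Proof of the POWER Guarantee via Midpoint Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy optimized against a learned reward may exploit the statistical errors of that reward. Rashidinejad and Tian (2024) proposed the robust objective POWER against this problem, and their main theorem bounds its suboptimality under single-policy concentrability. The existing proof imports a uniform Hellinger bound for the likelihood and converts it, through total variation, into a bound on reward errors. We give a self-contained proof of about one page that uses one identity for the sigmoid and one application of Markov's inequality. It has explicit constants, allows every choice of hyperparameters, and after retuning improves the dependence on the reward range from $e^{2R}$ to $e^{R/2}$. We also correct a sign. The first bound of the original theorem holds when entropy is subtracted, as in the original proof, but fails when entropy is added, as in the POWER objective. Our argument covers both signs and recovers the second, length-normalized bound unchanged.

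## 1 Introduction

Language models are commonly aligned using a fixed dataset of pairwise preferences. Such a dataset covers few of the possible responses, so a poor response can look good by chance. Rashidinejad and Tian (2024) call the resulting failure *Type I Reward Hacking*. Their method, POWER, scores each policy with an adversarial reward that must also fit the data, and adds a weighted entropy bonus.

Their main result (Theorem 1 of that paper) states that POWER competes with any covered policy at rate $N^{-1/2}$, for general reward classes. Its proof adapts that of Liu et al. (2024), the simplest earlier proof of such a guarantee that we know. Much of the work lies in imported lemmas, which control the estimation error of every reward in the class.

In this paper, we show that this intermediate estimation result is unnecessary. We make three contributions.

**A direct proof through midpoint rewards.** We bound an exponential moment of the amount by which one fixed reward can lower the objective. The calculation rests on comparing that reward and the true reward with their average (Proposition 2). The estimation error drops out of this calculation, so it never has to be controlled over the class.

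**An explicit and sharper guarantee.** The result is a single inequality for all hyperparameters (Theorem 1). The original tuning gives the original rates (Corollary 1), and another tuning gives a better dependence on the reward range.

**A correction to the entropy term.** The first original bound charges the entropy of the competing policy. For the objective as printed, this is false (Proposition 1). We prove the printed bound for the sign used in the original proof, and the corrected bound for the printed sign.

## 2 Background and Problem Formulation

### 2.1 Learning from Pairwise Preferences

**Policies and performance.** A policy $\pi\in\Pi$ maps each prompt $x\in\mathcal X$ to a distribution on a discrete response set $\mathcal Y$. For a prompt distribution $\rho$ and a true reward $r^\star$, its performance is $J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r^\star(x,y)]$.

**Preference data.** For a comparison $z=(x,y^0,y^1)$ and a reward $r$, let $d_r(z)=r(x,y^1)-r(x,y^0)$. With $\sigma(t)=1/(1+e^{-t})$, the Bradley-Terry model gives the two labels the probabilities
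$$\mathbb P_r(1\mid z)=\sigma(d_r(z)),\qquad \mathbb P_r(0\mid z)=\sigma(-d_r(z)).$$
The data are $N$ independent pairs $(z_i,l_i)$ with $z_i\sim\mu$ and $l_i\sim\mathbb P_{r^\star}(\cdot\mid z_i)$. The loss of a reward is
$$L_{\rm BT}(r)=-\frac1N\sum_{i=1}^N\log\mathbb P_r(l_i\mid z_i).$$
Further conventions are collected in Appendix A.

### 2.2 POWER and Its Guarantee

**The objective.** Fix a reward class $\mathcal R$, a baseline policy $\pi'$, and weights $w(y)\ge0$. The value relative to the baseline and the weighted entropy (Guiaşu, 1971) are
$$V_r(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi,\,y'\sim\pi'}[r(x,y)-r(x,y')],$$
$$H_w(\pi)=\mathbb E_{x\sim\rho}\sum_y w(y)\,\pi(y|x)\log\frac1{\pi(y|x)}\ \ge 0.$$
POWER returns
$$\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \inf_{r\in\mathcal R}\phi(\pi,r),\qquad \phi(\pi,r)=L_{\rm BT}(r)+\eta\big(V_r(\pi)+\beta H_w(\pi)\big).\tag{1}$$

**Definition 1 (Single-Policy Concentrability; Zhan et al., 2023).** Let $\Delta_r=\big(\mathbb E_{\mu}[(d_r-d_{r^\star})^2]\big)^{1/2}$. The coefficient $C=C^\pi_\mu(\mathcal R,\pi')$ is the least $C\ge0$ such that
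$$V_{r^\star}(\pi)-V_r(\pi)\le C\Delta_r\qquad\text{for all }r\in\mathcal R.\tag{2}$$

We work under the hypotheses of the original theorem.

**Assumption 1.** The class $\mathcal R$ contains $r^\star$, its members take values in $[0,R]$, and its $\epsilon$-covering number $\mathcal N_\epsilon$ in the infinity norm is finite. The competing policy $\pi$ has $C<\infty$.

**The original statement.** Let $\tilde R=1+e^R$ and $\iota=\sqrt{\log(\mathcal N_\epsilon)/\delta}$, and set
$$\epsilon\asymp\frac1{\tilde RN},\qquad \eta\asymp\frac{\iota}{\tilde R^2\sqrt N}.\tag{3}$$
Rashidinejad and Tian (2024, Theorem 1) assert that for $\beta=1/\sqrt N$, with probability at least $1-\delta$,
$$J(\pi)-J(\hat\pi)\lesssim\frac{(C^2+1)\tilde R^2\iota+H_w(\pi)}{\sqrt N}.\tag{4}$$
For $w(y)=1/|y|$, vocabulary $\mathcal V$, and maximum response length $L$, they further assert
$$J(\pi)-J(\hat\pi)\lesssim\frac{(C^2+1)\tilde R^2\iota+\log(L|\mathcal V|)}{\sqrt N}.\tag{5}$$
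The statement implicitly requires $\mathcal N_\epsilon\ge2$. Otherwise $\eta=0$ and every policy solves (1).

## 3 The Sign of the Entropy Term

Objective (1) adds $\beta H_w$, whereas the original proof (Appendix E.2 of that paper) subtracts it. The next proposition shows that the difference matters for (4).

**Proposition 1 (Failure of (4) under an Entropy Bonus).** *For every $N\ge1$ and $\tau\in(0,1)$, there is an instance satisfying Assumption 1 with $R=C=1$, $\mathcal N_\epsilon\le1+1/\epsilon$, $H_w(\pi)=0$, and $J(\pi)=1$, in which the following holds. For $\beta=1/\sqrt N$, every $\eta>0$, and every dataset, each solution of (1) has $J(\hat\pi)\le\tau$.*

Appendix C contains the construction. It has one good response and very many bad ones, so the bonus for spreading probability outweighs the lost reward. For fixed $\delta$ and $\tau$, the right side of (4) tends to zero along these instances, while the left side stays at least $1-\tau$. A valid bound must therefore account for the entropy that the *learned* policy can collect.

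## 4 Against Type I Reward Hacking: A Proof via Midpoint Rewards

### 4.1 The Midpoint Inequality

The geometric mean of two Bradley-Terry probabilities is at most the probability under the average reward. We need a quantitative form of this fact.

**Proposition 2 (Midpoint Inequality).** *For all $a,b\in[-R,R]$,*
$$\sqrt{\sigma(a)\sigma(b)}\le\sigma\Big(\frac{a+b}2\Big)\Big(1-\frac{(a-b)^2}{16\tilde R}\Big).$$

The proof is one line of algebra, given in Appendix D.1. Flipping the label replaces $(a,b)$ by $(-a,-b)$. The first factor on the right sums to one over the two labels, and the second is the same for both. Summing therefore leaves only the squared error in the reward gap, which is the quantity in Definition 1.

### 4.2 Finite-Sample Guarantees

**Theorem 1 (Explicit Guarantee for POWER).** *Let Assumption 1 hold, and fix $\epsilon,\eta>0$, $\beta\in\mathbb R$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every solution $\hat\pi$ of (1) satisfies*
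$$J(\pi)-J(\hat\pi)\le 2\tilde RC^2\eta+\frac{2\log(\mathcal N_\epsilon/\delta)}{\eta N}+4\epsilon\Big(1+\frac1\eta\Big)+\beta\big(H_w(\hat\pi)-H_w(\pi)\big).\tag{6}$$

**Corollary 1 (The Original Rates).** *Let Assumption 1 hold, and use the tuning (3) with any $\iota>0$ such that $2\iota^2\ge\log(2\mathcal N_\epsilon/\delta)$. For $\mathcal N_\epsilon\ge2$, this includes both $\sqrt{\log(\mathcal N_\epsilon)/\delta}$ and $\sqrt{\log(\mathcal N_\epsilon/\delta)}$. Each of the following holds with probability at least $1-\delta$.*

1. *For $\beta=1/\sqrt N$, bound (4) holds with $H_w(\hat\pi)$ in place of $H_w(\pi)$.*
2. *For $\beta=-1/\sqrt N$, the sign used in the original proof, bound (4) holds as written.*
3. *For either sign and $w(y)=1/|y|$, bound (5) holds as written. It also holds with $\log(4|\mathcal V|)$ in place of $\log(L|\mathcal V|)$.*

Both results are proved in Appendix D without appeal to any external lemma. We first explain the argument and two of its consequences.

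**Why the proof is short.** Let $Z(r)=\phi(\pi,r^\star)-\phi(\pi,r)$ be the adversary's gain from playing $r$ against the competing policy. Apart from the entropy term, the suboptimality is at most $\sup_rZ(r)/\eta$. Proposition 2 and coverage give
$$\mathbb E\,e^{NZ(r)/2}\le e^{N\tilde RC^2\eta^2},$$
and the right side does not depend on $r$. Thus $Z$ is the only function that must be extended from a finite net to the class, and it is Lipschitz by inspection.

**Dependence on the reward range.** Take $\epsilon=1/N$ and $\eta=\iota/\sqrt{\tilde RN}$, with $\iota$ as in Corollary 1. The first three terms of (6) then sum to $O\big((C^2+1)\tilde R^{1/2}\iota/\sqrt N\big)$. This replaces the factor $\tilde R^2$ in the original rates by $\tilde R^{1/2}$.

**Dependence on response length.** With inverse-length weights, the entropy cost depends only on the vocabulary size. No maximum length is needed.

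**Remark 1 (Comparison with the earlier proof).** The table compares our argument with that of Rashidinejad and Tian (2024), including the lemmas it takes from Liu et al. (2024). Both use pessimism, a net, and the completion of a square. We complete the square before passing to the whole class, which removes the uniform concentration lemma together with its Hellinger approximation estimates.

| Task | Earlier proof | This proof |
|---|---|---|
| Use optimality of $\hat\pi$ | Three terms, bounded separately | Two inequalities |
| Control randomness | Uniform Hellinger bound, built on a quoted finite-class result | Markov's inequality for a finite sum |
| Reach reward gaps | Hellinger to total variation, then a lower Lipschitz bound on $\sigma$ | Proposition 2 |
| Extend from the net | Hellinger triangle inequality, and perturbation bounds for both the loss and the distance | $Z$ is Lipschitz |
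| Bound the entropy | Condition on length and bound two entropies | One pointwise inequality |

## 5 Discussion

We derived the finite-sample guarantee of POWER from a midpoint inequality and Markov's inequality, and corrected its entropy term. The proof of Theorem 1 uses no property of the regularizer or the policy class. It therefore applies to KL regularization and restricted policy classes as well. The separate result of Rashidinejad and Tian on dynamic labels is outside our scope. It remains to be seen whether a similar moment bound can accommodate labels that change during training.

## Appendix A: Additional Notation

Logarithms are natural, and $0\log(1/0)=0$. The relation $u\lesssim v$ means $u\le cv$ for a constant $c$ that depends only on the constants chosen in (3), and $u\asymp v$ means that $u/v$ lies between two positive absolute constants. When lengths are used, responses are nonempty strings over $\mathcal V$, and $|y|$ counts tokens. We take (1) to be well defined, meaning that the entropies are finite and a maximizer exists. Both conditions are automatic when $\mathcal X$ and $\mathcal Y$ are finite.

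## Appendix B: Related Work

### B.1 Pessimism in Preference Optimization

Zhan et al. (2023) introduced the coefficient in Definition 1 and analyzed pessimism over a confidence set. The closest work to ours is Liu et al. (2024), who analyzed the penalized maximin objective with KL regularization. Our use of the optimality of $\hat\pi$ and our completion of the square come from their argument. Both have precedents in offline RL (Xie et al., 2021). Cen et al. (2024) study a related offline objective with linear rewards, and Ren and Xie (2026) study penalized pessimism with trajectory preferences. Huang et al. (2024) use a different regularizer and also extract reward errors from a Hellinger bound.

### B.2 Likelihood Ratios and Coding Arguments

Combining square roots of likelihood ratios with Markov's inequality is classical (Barron and Cover, 1991; Zhang, 2006). This device also underlies the Hellinger bounds above, and Zhang et al. (2026) give a self-contained version for finite classes of preference probabilities. The sum bounded in (8) below is the Bhattacharyya affinity, whose expression through the midpoint parameter of an exponential family is well known (see Nielsen and Boltz, 2011). Proposition 2 is an elementary quantitative form for the sigmoid. Our entropy bound adapts the usual code-length argument (Cover and Thomas, 2006, Chapter 5). What we add is the direct application of these ideas to the adversary's gain, with no intermediate estimation theorem.

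## Appendix C: Proof of Proposition 1

**The instance.** Take one prompt and single-token responses $0,1,\dots,M$, where $\log M\ge(\sqrt N+1)/\tau$. Let $w(y)=1/|y|=1$, and set
$$r^\star(y)=\mathbb 1\{y=0\},\qquad\mathcal R=\{tr^\star:t\in[0,1]\}.$$
The data always compare responses $0$ and $1$. Let $\pi$ and $\pi'$ be the point masses at $0$ and $1$, respectively. For $r=tr^\star$, both $V_{r^\star}(\pi)-V_r(\pi)$ and $\Delta_r$ equal $1-t$, so $C=1$. Moreover, $R=1$, $\mathcal N_\epsilon\le1+1/\epsilon$, $H_w(\pi)=0$, and $J(\pi)=1$.

**Suboptimality of the learned policy.** For every policy $\nu$ and every $r\in\mathcal R$, we have $V_r(\nu)\in[0,1]$. Hence $\inf_r\{L_{\rm BT}(r)+\eta V_r(\nu)\}$ varies by at most $\eta$ as $\nu$ varies. Comparing $\hat\pi$ with the uniform policy in (1) gives
$$H_w(\hat\pi)\ge\log(M+1)-1/\beta\ge\log M-\sqrt N.$$
Let $p=\hat\pi(0)=J(\hat\pi)$. Splitting the entropy according to whether $y=0$ gives
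$$H_w(\hat\pi)\le\log2+(1-p)\log M.$$
Together, these imply $p\le(\sqrt N+\log2)/\log M\le\tau$. ∎

## Appendix D: Finite-Sample Analysis

We prove the midpoint inequality, deduce Theorem 1, and then substitute the original hyperparameters.

### D.1 Proof of Proposition 2

Use $\sigma(t)=e^{t/2}/(2\cosh\frac t2)$ and the identity $\cosh\frac a2\cosh\frac b2=\cosh^2\frac{a+b}4+\sinh^2\frac{a-b}4$. They give
$$\frac{\sigma(a)\sigma(b)}{\sigma\big(\frac{a+b}2\big)^2}=\frac{\cosh^2\frac{a+b}4}{\cosh\frac a2\cosh\frac b2}=1-\frac{\sinh^2\frac{a-b}4}{\cosh\frac a2\cosh\frac b2}\le1-\frac{(a-b)^2}{8\tilde R}.$$
The inequality holds because $\sinh^2t\ge t^2$ and the denominator is at most $\cosh^2\frac R2=\frac{1+\cosh R}2\le\frac{\tilde R}2$. Now take square roots and use $\sqrt{1-t}\le1-t/2$. ∎

### D.2 Proof of Theorem 1

For $r\in\mathcal R$, define
$$Z(r)=\phi(\pi,r^\star)-\phi(\pi,r)=L_{\rm BT}(r^\star)-L_{\rm BT}(r)+\eta\big(V_{r^\star}(\pi)-V_r(\pi)\big).$$

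**Reduction to the adversary's gain.** Realizability and the optimality of $\hat\pi$ give
$$\phi(\hat\pi,r^\star)\ge\inf_r\phi(\hat\pi,r)\ge\inf_r\phi(\pi,r).$$
Subtracting from $\phi(\pi,r^\star)$, we obtain
$$\eta\big(J(\pi)-J(\hat\pi)+\beta H_w(\pi)-\beta H_w(\hat\pi)\big)\le\sup_{r\in\mathcal R}Z(r).\tag{7}$$

**The gain of one reward.** Fix $r\in\mathcal R$. For a sample $(z,l)$, put $a=d_{r^\star}(z)$ and $b=d_r(z)$, which lie in $[-R,R]$. Proposition 2 and $\sigma(t)+\sigma(-t)=1$ give
$$\mathbb E\left[\sqrt{\frac{\mathbb P_r(l\mid z)}{\mathbb P_{r^\star}(l\mid z)}}\ \middle|\ z\right]=\sqrt{\sigma(a)\sigma(b)}+\sqrt{\sigma(-a)\sigma(-b)}\le1-\frac{(a-b)^2}{16\tilde R}.\tag{8}$$
The variable $\exp\big(\frac N2[L_{\rm BT}(r^\star)-L_{\rm BT}(r)]\big)$ is a product of $N$ independent copies of the square root on the left. Averaging (8) over $z$ and using (2), we get
$$\mathbb E\,e^{NZ(r)/2}\le e^{N\eta C\Delta_r/2}\Big(1-\frac{\Delta_r^2}{16\tilde R}\Big)^N\le\exp\Big(N\Big[\frac{\eta C\Delta_r}2-\frac{\Delta_r^2}{16\tilde R}\Big]\Big)\le e^{N\tilde RC^2\eta^2}.\tag{9}$$
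The last step is $(\Delta_r-4\tilde RC\eta)^2\ge0$.

**The gain over the class.** Choose one member of $\mathcal R$ from each ball of a minimal $\epsilon$-cover, and call the resulting set $S$. Every $r\in\mathcal R$ is within $2\epsilon$ of some $s\in S$, so their reward gaps differ by at most $4\epsilon$. Since $\log\sigma$ is 1-Lipschitz, $Z(r)\le Z(s)+4\epsilon(1+\eta)$.

By (9) and Markov's inequality, with probability at least $1-\delta$,
$$\sum_{s\in S}e^{NZ(s)/2}\le\frac{\mathcal N_\epsilon}\delta\,e^{N\tilde RC^2\eta^2}.$$
On this event each summand obeys the same bound, and hence
$$\sup_{r\in\mathcal R}Z(r)\le2\tilde RC^2\eta^2+\frac{2\log(\mathcal N_\epsilon/\delta)}N+4\epsilon(1+\eta).$$
Substituting into (7) and dividing by $\eta$ proves (6). ∎

### D.3 Proof of Corollary 1

**The choices of $\iota$.** Suppose $\mathcal N_\epsilon\ge2$. Then $\log(2\mathcal N_\epsilon/\delta)\le2\log(\mathcal N_\epsilon/\delta)$. Since $2\log\mathcal N_\epsilon\ge1$, we also have
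$$\log(2\mathcal N_\epsilon/\delta)\le2\log\mathcal N_\epsilon+(1/\delta-1)\le2\log(\mathcal N_\epsilon)/\delta.$$
So both stated choices are admissible.

**The statistical terms.** The condition on $\iota$ gives $\iota\gtrsim1$ and $\log(\mathcal N_\epsilon/\delta)\le2\iota^2$. Under (3), the first three terms of (6) are therefore at most constant multiples of
$$\frac{C^2\iota}{\tilde R\sqrt N},\qquad\frac{\tilde R^2\iota}{\sqrt N},\qquad\frac1{\tilde RN}+\frac{\tilde R}{\iota\sqrt N}.$$
Each is $\lesssim(C^2+1)\tilde R^2\iota/\sqrt N$.

**The entropy term.** Since $H_w\ge0$, the last term of (6) is at most $H_w(\hat\pi)/\sqrt N$ when $\beta=1/\sqrt N$. It is at most $H_w(\pi)/\sqrt N$ when $\beta=-1/\sqrt N$. This proves parts 1 and 2.

For part 3, note that $\log t\le t$ implies $p\log\frac1p\le p\log\frac1q+q$ for $p\ge0$ and $q>0$. Apply this to any distribution $p(y)$, with $q(y)=(2|\mathcal V|)^{-|y|}$. There are at most $|\mathcal V|^n$ responses of length $n$, so
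$$\sum_y\frac{p(y)}{|y|}\log\frac1{p(y)}\le\log(2|\mathcal V|)+\sum_{n\ge1}\frac{2^{-n}}n=\log(4|\mathcal V|).$$
Thus every policy has $H_w\le\log(4|\mathcal V|)$. If $L|\mathcal V|\ge2$, this is at most $3\log(L|\mathcal V|)$, which gives (5). If $L|\mathcal V|=1$, there is only one response and the suboptimality is zero. ∎
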